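# A Short Proof of Blackwell Approachability under an Unknown Context Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chzhen, Giraud and Stoltz (2021) characterized the closed convex sets that can be approached in a repeated game with stochastic sensitive and non-sensitive contexts. They also gave $L^2$ and almost-sure rates for Blackwell's strategy run with an estimate of the context distribution. We give a simpler proof of their theorem, for the same strategy, under the same assumptions, and with constants that are no larger. We track the distance to a neighborhood of the target whose radius is the mean estimation error so far. This distance obeys Blackwell's original recursion, with no error term. The characterization and both rates follow from this fact, and so does the extension to an unknown target set.

## 1 Introduction

The classical proof of Blackwell's approachability theorem [2] is short: one expands a square and discards a cross term. Chzhen, Giraud and Stoltz [3] based their treatment of fair online learning on a version of this theorem in which contexts are drawn from an unknown distribution. The Player must then work with an estimate, and the cross term no longer disappears. It leaves the product of the current distance and the current estimation error.

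This product drives the proof in [3]. The $L^2$ rate requires a dedicated induction lemma for a non-linear recursion. The almost-sure rate requires a super-martingale that contains the conditional expectation of the series of all future products, and the $L^2$ rate is fed back into this series. Necessity is handled by a third argument, through the Hoeffding–Azuma inequality and the Borel–Cantelli lemma.

We replace these three arguments by one proposition, whose proof consists of two displayed inequalities. The idea is to subtract the cumulative error from the distance *before* squaring, so that the product never appears. The result is a pathwise bound: the distance to the target is at most a term that behaves as if the distribution were known, plus a multiple of the mean estimation error.

*Related works on approachability with errors.* We know of no proof of the theorem of [3], rates included, other than the original one. The closest earlier idea is in Perchet [5, Corollary 1.6], who observes that Blackwell's strategy for a convex set is also Blackwell's strategy for any fixed neighborhood of that set. Our step is to let the radius be random and change at every round. Additive errors in Blackwell's inequality are treated in [5, Proposition 1.7] and by Waugh et al. [7]. Applied directly here, those bounds on the distance involve the square root of an average error, which is weaker than the rate of [3]. Bounds that are linear in the mean error arise when directions are chosen by online convex optimization, as in Shimkin [6]; see AmaniHamedani and Walton [1, Theorem 3.3]. That route needs a regret bound and, in our setting, a separate control of the random draws.

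We borrow the expansion of the square from [2], and the error-free super-martingale from Mertens, Sorin and Zamir [4] (see also [5, Corollary 1.1]). The one-round comparison of the true and estimated games is that of [3].

*Outline.* Section 2 recalls the game. Section 3 states the theorem and proves the key proposition, and Appendix A deduces the former from the latter. Section 4 and Appendix B treat an unknown target set.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\|Y\|_{L^2}=\sqrt{\mathbb E[Y^2]}$, and $u_+=\max\{u,0\}$. The total variation distance is $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$. The projection onto a non-empty closed convex set $\mathcal C$ satisfies
$$
\bigl\langle v-\mathrm{Proj}_{\mathcal C}(v),\; c-\mathrm{Proj}_{\mathcal C}(v)\bigr\rangle\le 0\qquad\text{for all } c\in\mathcal C. \tag{1}
$$

## 2 The approachability problem with stochastic contexts

The setting is that of [3]. The action sets $\mathcal A$ of the Player and $\mathcal B$ of Nature are finite, as is the set $\mathcal S$ of sensitive contexts. Non-sensitive contexts lie in a Borel subset $\mathcal X$ of a Polish space. We are given a Borel payoff function $m:\mathcal A\times\mathcal B\times\mathcal X\times\mathcal S\to\mathbb R^d$ and a non-empty closed convex target $\mathcal C\subseteq\mathbb R^d$. Contexts follow a distribution $Q$ that the Player does not know. Nature sees them through either $G(x,s)=x$ or $G(x,s)=(x,s)$.

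> **Protocol.** At each round $t=1,2,\ldots$
>
> 1. A fresh pair $(x_t,s_t)$ is drawn from $Q$.
> 2. The Player, who sees $x_t$, and Nature, who sees $G(x_t,s_t)$, independently draw $a_t\in\mathcal A$ and $b_t\in\mathcal B$.
> 3. The Player is told $s_t$ and $m_t=m(a_t,b_t,x_t,s_t)$. Nature is told everything.

We set
$$
\overline m_t=\frac1t\sum_{u=1}^t m_u,\qquad \overline c_t=\mathrm{Proj}_{\mathcal C}(\overline m_t),\qquad d_t=\|\overline m_t-\overline c_t\|,\qquad n_t=\frac{\overline m_t-\overline c_t}{d_t},
$$
with $n_t=0$ when $d_t=0$.

**Definition 1.** The set $\mathcal C$ is *approachable* if some strategy of the Player guarantees $d_t\to0$ almost surely, whatever the strategy of Nature.

**Mixed actions.** Throughout, $p=(p^x)$ and $q=(q^{G(x,s)})$ denote measurable families of distributions on $\mathcal A$ and $\mathcal B$. For a distribution $P$ on $\mathcal X\times\mathcal S$, let
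$$
m_P(p,q)=\int\sum_{a,b}p^x(a)\,q^{G(x,s)}(b)\,m(a,b,x,s)\,\mathrm dP(x,s).
$$
Let $h_t$ be the Player's information after round $t$, and let $H_t$ be the full history. The families $p_{t+1}$ and $q_{t+1}$ used at the next round depend measurably on $h_t$ and $H_t$, respectively. Hence
$$
\mathbb E[m_{t+1}\mid H_t]=m_Q(p_{t+1},q_{t+1}). \tag{2}
$$

## 3 Approachability through a moving neighborhood

**The strategy.** The Player builds an estimate $\hat Q_t$ of $Q$ from $h_t$. She starts from any $p_1$ and then picks
$$
p_{t+1}\in\operatorname*{arg\,min}_p\ \sup_q\ \bigl\langle \overline m_t-\overline c_t,\; m_{\hat Q_t}(p,q)\bigr\rangle. \tag{3}
$$
A measurable choice exists by Lemma 1 in Appendix A.1, and our bounds hold for every such choice. The estimation error is $\tau_t=\mathrm{TV}(\hat Q_t,Q)$, and we put $\overline\tau_t=\frac1t\sum_{u<t}\tau_u$.

**Assumption 1** (estimation). $\sum_{t\ge1}\|\tau_t\|_{L^2}/t<+\infty$.

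**Assumption 2** (bounded payoffs). $M:=\sup\|m\|<+\infty$.

**The characterization and the rates.** Let $\mathcal V$ be the convex hull of the range of $m$. Define
$$
K=\sup_{v,v'\in\mathcal V}\|v-\mathrm{Proj}_{\mathcal C}(v')\|^2,\qquad
\overline\Delta_T=\frac1T\sum_{t<T}\|\tau_t\|_{L^2},\qquad
\Gamma_T=\Bigl(\sup_{t\ge T}\overline\Delta_t\Bigr)\Bigl(\overline\Delta_T+\sum_{t\ge T}\frac{\|\tau_t\|_{L^2}}t\Bigr).
$$
The constant $K$ is finite because $\mathcal V$ is bounded and the projection is $1$-Lipschitz.

**Theorem 1** ([3, Theorem 1]). *Under Assumptions 1 and 2, the closed convex set $\mathcal C$ is approachable if and only if*
$$
\forall q\quad\exists p\qquad m_Q(p,q)\in\mathcal C. \tag{4}
$$
*When (4) holds, strategy (3) approaches $\mathcal C$. Against every strategy of Nature, for all $T\ge1$ and $\varepsilon>0$, it satisfies*
$$
\sqrt{\mathbb E[d_T^2]}\le\sqrt{\frac KT}+4M\,\overline\Delta_T, \tag{5}
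$$
$$
\mathbb P\Bigl(\sup_{t\ge T}d_t\ge\varepsilon\Bigr)\le\frac1{\varepsilon^2}\left(\sqrt{\frac{2K}T}+4M\sqrt{\min\{1,2\Gamma_T\}}\right)^{2}. \tag{6}
$$

Expanding the square and using $8\sqrt2\le16$, we see that (6) implies the bound obtained in [3]: for $T\ge2$,
$$
\mathbb P\Bigl(\sup_{t\ge T}d_t\ge\varepsilon\Bigr)\le\frac1{\varepsilon^2}\left(\frac{3K}T+16M\sqrt{\frac K{T-1}}+32M^2\,\Gamma_T\right). \tag{7}
$$
If $\|\tau_t\|_{L^2}=O(t^{-1/2})$, as for empirical frequencies on a finite $\mathcal X$, then (6) is of order $1/T$, while (7) is of order $1/\sqrt T$.

**Remark 1** (on the statement printed in [3]). Bounds (5) and (7) are the ones derived in [3, Appendix A]. The statement printed in [3] has three slips. It omits the square root on the left of (5), and it has $M$ for $M^2$ in (7). It also describes $K$ as the largest distance from a payoff to $\mathcal C$, although the proof uses $K$ as a bound on $\|m_{t+1}-\overline c_t\|^2$, as we do. Appendix A.2 shows that all three corrections are needed.

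**The key fact.** The following proposition involves no game. In it, $w_t$ is the distance from $\overline m_t$ to the neighborhood of $\mathcal C$ of radius $A_t/t$.

**Proposition 1.** *Let $(m_t)$ be a $\mathcal V$-valued process adapted to $(H_t)$, and let $\mathcal C$ be any non-empty closed convex set, with $\overline c_t,d_t,n_t,K$ defined as above. Suppose that an adapted non-negative process $(\delta_t)$ satisfies, for all $t\ge1$,*
$$
\bigl\langle n_t,\;\mathbb E[m_{t+1}\mid H_t]-\overline c_t\bigr\rangle\le\delta_t. \tag{8}
$$
*Set $A_t=\sum_{u<t}\delta_u$ and $w_t=(d_t-A_t/t)_+$. Then $w_t\to0$ almost surely, $\mathbb E[w_T^2]\le K/T$, and $\mathbb E[w_\sigma^2]\le2K/T$ for every bounded stopping time $\sigma\ge T$.*

*Proof.* Fix $t$. Put $\xi=m_{t+1}-\overline c_t$ and $z=(td_t-A_t-\delta_t)_+$. Then $z$ is $H_t$-measurable and $0\le td_t-z\le A_t+\delta_t$. As $\overline c_t\in\mathcal C$,
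$$
(t+1)d_{t+1}\le(t+1)\|\overline m_{t+1}-\overline c_t\|=\|td_t\,n_t+\xi\|\le\|z\,n_t+\xi\|+A_{t+1}. \tag{9}
$$
Thus $(t+1)w_{t+1}\le\|z\,n_t+\xi\|$. We expand the square and use (8):
$$
(t+1)^2\,\mathbb E[w_{t+1}^2\mid H_t]\le z^2+2z\delta_t+K\le t^2w_t^2+K. \tag{10}
$$
The last step holds because either $z=0$ or $z+\delta_t=tw_t$.

This is Blackwell's error-free recursion, and we conclude in the classical way. Since $w_1^2=d_1^2\le K$, taking expectations and summing gives $T^2\,\mathbb E[w_T^2]\le KT$. Since $\frac1{(t+1)^2}\le\frac1t-\frac1{t+1}$, inequality (10) also makes $w_t^2+K/t$ a non-negative super-martingale, with expectation at most $2K/t$. It therefore converges almost surely, and its limit is $0$ by Fatou's lemma. Optional stopping gives the bound at $\sigma$. ∎

Appendix A applies this proposition twice. For necessity, we take $\delta_t=0$ and a set that Nature can approach. For sufficiency, we take $\delta_t=4M\tau_t$ and obtain
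$$
d_t\le w_t+4M\,\overline\tau_t. \tag{11}
$$
Both rates then come from the triangle inequality in $L^2$. Inequality (11) also shows that almost-sure convergence only requires $\overline\tau_t\to0$ almost surely, at no particular speed.

## 4 Approachability of an estimated target set

In [3, Section 6], the Player does not know $\mathcal C$ either. After round $2^r$, for each $r\ge0$, she computes a non-empty closed convex estimate $\hat{\mathcal C}_r$. For $2^r\le t<2^{r+1}$, she uses (3) with $\hat c_t=\mathrm{Proj}_{\hat{\mathcal C}_r}(\overline m_t)$ in place of $\overline c_t$. The new errors can simply be added to the radius of the neighborhood.

Write $e(E,F)=\sup_{v\in E}\mathrm{dist}(v,F)$ and $\eta_r=e(\mathcal C,\hat{\mathcal C}_r)+e(\hat{\mathcal C}_r,\mathcal C)$.

**Assumption 3.** The $\eta_r$ are almost surely finite, and there is a constant $B$ such that $\mathrm{dist}(v,\hat{\mathcal C}_r)\le B$ for all $r$ and all $v$ in the range of $m$.

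**Theorem 2.** *Suppose that Assumptions 2 and 3 and condition (4) hold. Against every strategy of Nature, the strategy above ensures*
$$
d_t\le w_t+4M\,\overline\tau_t+\frac2t\sum_{j=0}^r2^j\eta_j\qquad\text{for }2^r\le t<2^{r+1},
$$
*where $(w_t)$ is a process with $w_t\to0$ almost surely and $\mathbb E[w_t^2]\le(B+2M)^2/t$. In particular, the strategy approaches $\mathcal C$ whenever $\overline\tau_t\to0$ and $\eta_r\to0$ almost surely.*

The proof is in Appendix B. This result contains [3, Theorem 2]. Indeed, the assumptions made there include Assumption 1, which gives $\overline\tau_t\to0$ almost surely (see Appendix A). They also give $\sum_r\|\eta_r\|_{L^2}<\infty$, so that $\eta_r\to0$ almost surely. Necessity of (4) is part of Theorem 1. We do not need the further requirement of [3] that $\hat{\mathcal C}_r$ contain $\mathcal C$ with high probability.

## 5 Limitations and topics for future work

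We simplified the analysis and left the strategy unchanged, so its computational cost is the same. Inequality (10) relies on the Euclidean norm, and we have not examined whether the cumulative error can be subtracted as cleanly from other potentials. We also do not address partial monitoring, a question raised in [3].

## Appendix A. Proofs for Section 3

Besides Proposition 1, we need two routine facts about a single round: the expected payoffs against a fixed $q$ form a compact convex set, and each scalar game has a saddle point. Both are taken for granted in [3]. For completeness, we prove them as Lemma 1 in Section A.1.

### Proof of Theorem 1

**Part I: Necessity.** Suppose that (4) fails for some $q$. The compact convex set $\mathcal R=\{m_Q(p,q):p\}$ is then disjoint from the closed set $\mathcal C$, so the two sets are at a distance $\alpha>0$.

Let Nature play $q$ at every round. Whatever the Player does, $\mathbb E[m_{t+1}\mid H_t]\in\mathcal R$ by (2). By (1), Proposition 1 applies to the set $\mathcal R$ with $\delta_t=0$. Hence, almost surely, $\mathrm{dist}(\overline m_t,\mathcal R)\to0$ and $\liminf d_t\ge\alpha$.

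**Part II: Sufficiency.** Assume (4), and let the Player follow (3). Fix a round $t$ and a history, and write $f_P(p,q)=\langle n_t,m_P(p,q)\rangle$. The family $p_{t+1}$ minimizes $\sup_qf_{\hat Q_t}(\,\cdot\,,q)$. Moreover, $|f_Q-f_{\hat Q_t}|\le2M\tau_t$, because the integrand is bounded by $M$.

Let $(p^*,q^*)$ be a saddle point of $f_Q$. By (4), there is a family $p$ such that $c:=m_Q(p,q^*)$ belongs to $\mathcal C$. Then
$$
\begin{aligned}
f_Q(p_{t+1},q_{t+1})
&\le\sup_qf_{\hat Q_t}(p_{t+1},q)+2M\tau_t
\le\sup_qf_{\hat Q_t}(p^*,q)+2M\tau_t\\
&\le\sup_qf_Q(p^*,q)+4M\tau_t
\le\langle n_t,c\rangle+4M\tau_t.
\end{aligned} \tag{12}
$$
By (1), we have $\langle n_t,c\rangle\le\langle n_t,\overline c_t\rangle$. In view of (2), this proves (8) with $\delta_t=4M\tau_t$. Proposition 1 therefore applies, and (11) holds by the definition of $w_t$.

**Part II, continued: convergence in $L^2$.** We have $\|w_T\|_{L^2}\le\sqrt{K/T}$ and $\|\overline\tau_T\|_{L^2}\le\overline\Delta_T$. Taking $L^2$ norms in (11) gives (5).

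**Part II, continued: almost-sure convergence.** Let $Y_T=\sup_{t\ge T}\overline\tau_t$, which is at most $1$. We have
$$
\overline\tau_{t+1}^2-\overline\tau_t^2\le2\overline\tau_{t+1}(\overline\tau_{t+1}-\overline\tau_t)\le2\overline\tau_{t+1}\tau_t/t.
$$
Summing and applying the Cauchy–Schwarz inequality, we get
$$
\mathbb E[Y_T^2]\le\mathbb E\Bigl[\overline\tau_T^2+2\sum_{t\ge T}\frac{\overline\tau_{t+1}\tau_t}t\Bigr]
\le\overline\Delta_T^2+2\sum_{t\ge T}\overline\Delta_{t+1}\frac{\|\tau_t\|_{L^2}}t\le2\Gamma_T.
$$
Now $\Gamma_T\le\sum_{t\ge1}\|\tau_t\|_{L^2}/\max\{t,T\}$, which tends to $0$ by Assumption 1 and dominated convergence. The non-increasing sequence $(Y_T)$ thus tends to $0$ almost surely. So does $d_t$, by (11), and $\mathcal C$ is approachable.

For the rate, take $0<\varepsilon'<\varepsilon$ and $N\ge T$. Let $\sigma$ be the first $t\in\{T,\ldots,N\}$ with $d_t>\varepsilon'$, and let $\sigma=N$ if there is none. By (11) and Proposition 1,
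$$
\varepsilon'\,\mathbb P\Bigl(\max_{T\le t\le N}d_t>\varepsilon'\Bigr)^{1/2}
\le\|d_\sigma\|_{L^2}\le\|w_\sigma\|_{L^2}+4M\|Y_T\|_{L^2}
\le\sqrt{\frac{2K}T}+4M\sqrt{\min\{1,2\Gamma_T\}}.
$$
Letting $N\to\infty$ and then $\varepsilon'\uparrow\varepsilon$ gives (6). ∎

### A.1 A lemma on the one-round game

**Lemma 1.** *Let $P$ be a distribution on $\mathcal X\times\mathcal S$, and let Assumption 2 hold.*

*(a) For every $q$, the set $\{m_P(p,q):p\}$ is convex and compact.*

*(b) For every $\lambda\in\mathbb R^d$, there are families $p^*,q^*$ such that*
$$
\langle\lambda,m_P(p^*,q)\rangle\le\langle\lambda,m_P(p,q^*)\rangle\qquad\text{for all }p,q.
$$
*In particular, $p^*$ minimizes $\sup_q\langle\lambda,m_P(\,\cdot\,,q)\rangle$. If $\lambda$ and $P$ depend measurably on a history $h$, then $p^*$ can be chosen jointly measurable in $(h,x)$.*

*Proof.* Let $\mu$ be the marginal of $P$ on $\mathcal X$.

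(a) The families $p$ form a closed, bounded, convex subset of the Hilbert space $L^2(\mu;\mathbb R^{\mathcal A})$. Such a set is weakly compact. The set in (a) is its image under a bounded linear map into $\mathbb R^d$.

(b) We solve one matrix game for each $x$. Let $\pi(s\mid x)$ be the conditional probability of $s$ given $x$ under $P$. Let $\mathcal J$ be the set of all maps $\mathcal S\to\mathcal B$ if $G(x,s)=(x,s)$, and the set of constant maps if $G(x,s)=x$. Nature's possible choices $(q^{G(x,s)})_{s\in\mathcal S}$ at $x$ are exactly the tuples of marginals of distributions on $\mathcal J$. Conditionally on $x$, the expected scalar payoff is therefore that of the matrix game
$$
L^x(a,j)=\sum_s\pi(s\mid x)\,\bigl\langle\lambda,m(a,j(s),x,s)\bigr\rangle,\qquad a\in\mathcal A,\ j\in\mathcal J.
$$
By von Neumann's theorem, every finite matrix game has a saddle point in mixed actions. We pick one for each $x$ and integrate the saddle-point inequality against $\mu$.

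It remains to make these choices measurable. For each side, take the optimal mixed action of least Euclidean norm. For the Player, it is the limit as $k\to\infty$ of the unique minimizer of $y\mapsto\max_j(y^\top L)_j+\|y\|^2/k$ over the simplex. That minimizer is continuous in $L$, so the limit is Borel in $L$. The case of Nature is symmetric.

Finally, fix a refining sequence of finite partitions that generates the Borel sets of $\mathcal X$, and let $E_k(x)$ be the cell of $x$ in the $k$-th partition. By martingale convergence, we may take
$$
\pi(s\mid x)=\lim_{k\to\infty}\frac{P(E_k(x)\times\{s\})}{\mu(E_k(x))},
$$
with $\pi(\,\cdot\mid x)$ uniform on the $\mu$-null set where one of these limits is undefined. This version is jointly measurable in $(h,x)$. ∎

### A.2 Two examples for Remark 1

*The square root and the factor $M^2$.* Let $\mathcal X$ and $\mathcal B$ be singletons, $\mathcal A=\mathcal S=\{0,1\}$, $\mathcal C=\{0\}$, and $m=M\,\mathbb I\{a\ne s\}$ with $M\ge1$. Let $Q$ be the Dirac mass at $s=0$, so that (4) holds. Let $\hat Q_t$ be the Dirac mass at $s=1$ for $t<T$, and let $\hat Q_t=Q$ for $t\ge T$.

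Started at $a_1=1$, strategy (3) plays $1$ up to round $T$, so $d_T=M$. We also have $\overline\Delta_T\le1$ and $\Gamma_T\le1$. Whether one takes $K=M$ or $K=M^2$, the printed bounds with $\varepsilon=M$ would give
$$
M^2\le5M\qquad\text{and}\qquad1\le\frac3T+\frac{16}{\sqrt{T-1}}+\frac{32}M.
$$
Both fail when $M$ and $T$ are large.

*The constant $K$.* Let $\mathcal X,\mathcal S,\mathcal B$ be singletons, so that $\tau_t=0$. Let $\mathcal C=(-\infty,0]^2$, and give the Player three actions paying $(0,0)$, $(2,1)$ and $(2,-5)$. Condition (4) holds, and the largest distance from a payoff to $\mathcal C$ is $\sqrt5$. After the payoff $(2,1)$, strategy (3) must choose $(2,-5)$, so $d_2=2>\sqrt{5/2}$. Hence (5) fails if $K$ is taken to be this largest distance or its square.

## Appendix B. Proofs for Section 4

### Proof of Theorem 2

For $2^r\le t<2^{r+1}$, write $\mathcal C_t=\hat{\mathcal C}_r$ and $\hat d_t=\|\overline m_t-\hat c_t\|$. Define $n_t$ from $\hat c_t$ instead of $\overline c_t$, and put $\xi=m_{t+1}-\hat c_t$. The distance to $\mathcal C_t$ is a convex function, so $\hat d_t\le B$ and $\|\xi\|\le B+2M$. Two new errors arise.

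First, (12) holds as before, but the point $c\in\mathcal C$ may lie at a distance up to $e(\mathcal C,\mathcal C_t)$ from $\mathcal C_t$. Applying (1) to the projection of $c$ onto $\mathcal C_t$ gives
$$
\bigl\langle n_t,\mathbb E[\xi\mid H_t]\bigr\rangle\le\delta_t:=4M\tau_t+e(\mathcal C,\mathcal C_t).
$$
Second, the set may change between two rounds, so that
$$
(t+1)\hat d_{t+1}\le\|t\hat d_t\,n_t+\xi\|+J_t,\qquad\text{where }J_t:=(t+1)\,e(\mathcal C_t,\mathcal C_{t+1}).
$$

Set $A_t=\sum_{u<t}(\delta_u+J_u)$, which is $H_t$-measurable, and $w_t=(\hat d_t-A_t/t)_+$. With $z=(t\hat d_t-A_t-\delta_t)_+$, the last display yields $(t+1)\hat d_{t+1}\le\|z\,n_t+\xi\|+A_{t+1}$. This is the conclusion of (9). The rest of the proof of Proposition 1 applies word for word with $K=(B+2M)^2$, and gives the stated properties of $w_t$.

It remains to add up the errors in
$$
td_t\le t\hat d_t+t\,e(\hat{\mathcal C}_r,\mathcal C)\le tw_t+A_t+t\,e(\hat{\mathcal C}_r,\mathcal C).
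$$
The term $J_u$ vanishes unless $u+1=2^j$ for some $j\ge1$. In that case,
$$
J_u\le2^j\bigl(e(\hat{\mathcal C}_{j-1},\mathcal C)+e(\mathcal C,\hat{\mathcal C}_j)\bigr).
$$
Also, $e(\mathcal C,\hat{\mathcal C}_j)$ occurs in at most $2^j$ of the $\delta_u$, and $t<2^{r+1}$. So for each $j\le r$, both $e(\mathcal C,\hat{\mathcal C}_j)$ and $e(\hat{\mathcal C}_j,\mathcal C)$ receive a total weight of at most $2^{j+1}$. Dividing by $t$ gives the bound of the theorem.

The last term of that bound is at most $2\sum_{j\le r}2^{j-r}\eta_j$, which tends to $0$ whenever $\eta_r\to0$. ∎
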